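\documentclass[11pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\rd}{{\rm d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A characterization of the two-block Gaussian product inequality\\
for traces of Wishart matrices with integer degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\ldots,X_d$ be the traces of the diagonal blocks of a Wishart matrix with $2\alpha$ degrees of freedom. The two-block product inequality asserts that $\EE\{f_1(X_1)\cdots f_d(X_d)\}$ does not increase when the traces are split into two groups which are then made independent. For every integer $2\alpha$, this paper determines all the families of nonnegative continuous functions of subexponential growth for which the inequality holds for every dimension, partition, and scale matrix. Apart from the zero function, either all members of the family are nonincreasing, or all of them are nondecreasing with a logarithm that is convex in $x^{1-\alpha}$ (in $\ln x$ if $\alpha=1$). The second condition is also shown to be sufficient for non-integer degrees of freedom. This settles the two-block form of a question of Genest and Ouimet about Bernstein functions. From three traces on, the inequality fails for some Bernstein function whatever the degrees of freedom, and it holds for all complete Bernstein functions if and only if $2\alpha\ge 4$.
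\end{abstract}

\begin{keyword}
Bernstein function \sep Gaussian correlation inequality \sep Gaussian product inequality \sep multivariate gamma distribution \sep multivariate Laplace transform order \sep subharmonic function \sep trace \sep Wishart distribution
\MSC[2020]{Primary: 60E15; Secondary: 15A45, 26A48, 31B05, 62H10}
\end{keyword}

\end{frontmatter}

\section{Introduction\label{sec:1}}

Let $W$ be a Wishart matrix with $2\alpha$ degrees of freedom, and let $X_1,\ldots,X_d$ be the traces of its $d\ge 2$ diagonal blocks. When $2\alpha=1$ and the blocks have size one, these variables are the squared components of a centered Gaussian vector. Given nonnegative functions $f_1,\ldots,f_d$ and an integer $d_1\in\{1,\ldots,d-1\}$, the two-block product inequality reads
\begin{equation}
\label{eq:1}
\EE\left\{\prod_{i=1}^d f_i(X_i)\right\}\ge \EE\left\{\prod_{i=1}^{d_1} f_i(X_i)\right\}\EE\left\{\prod_{i=d_1+1}^d f_i(X_i)\right\}.
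\end{equation}
If it is available in every dimension, it can be iterated to give the fully factorized inequality
\begin{equation}
\label{eq:2}
\EE\left\{\prod_{i=1}^d f_i(X_i)\right\}\ge \prod_{i=1}^d \EE\{f_i(X_i)\}.
\end{equation}

For positive powers of squared Gaussian variables, \eqref{eq:2} is the Gaussian product inequality (GPI). It was proved by \citet{OG}, and extended by \citet{MO} to completely monotone functions of $1/x$. In that same setting, inequality~\eqref{eq:1} can fail in dimension $d=3$; see \citet{LHS} and \citet{ERR}. Both statements have been called the strong GPI, which is why this name is avoided here.

Much is known about \eqref{eq:1} for nonincreasing functions. \citet{Wei} treated negative powers for blocks of size one, and \citet{GO} treated completely monotone functions for arbitrary blocks. When $2\alpha$ is an integer, the Gaussian correlation inequality of \citet{Royen} covers all nonincreasing functions.

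For increasing functions, \citet{GO} conjectured that \eqref{eq:1} holds for positive powers of traces. They also proved a product inequality for two Bernstein functions, and asked in their Section~4 whether it has a counterpart in higher dimension. Their conjecture was recently established for $2\alpha>1$ by \citet{Zhao}, through a differential identity for the Wishart distribution. For $2\alpha\ge 2$, his argument applies whenever each $\ln f_i$ is a nondecreasing convex function of $\ln x$. Product inequalities for Wishart blocks were also derived from subharmonicity by \citet{Wang}. For $2\alpha=1$, the inequality of \citet{Hu} for convex functions yields \eqref{eq:1} when each $\ln f_i$ is a nondecreasing convex function of $\sqrt{x}$.

All these results are sufficient conditions. The purpose of this paper is to give a condition which is necessary and sufficient. Theorem~\ref{thm:1} states that when $2\alpha$ is an integer, there are exactly two maximal families of nonnegative continuous functions of subexponential growth for which \eqref{eq:1} always holds. Leaving aside the zero function, one consists of the nonincreasing functions, and the other of the nondecreasing functions whose logarithm is convex in $x^{1-\alpha}$ (in $\ln x$ if $\alpha=1$). The latter family grows with the degrees of freedom. It contains the positive powers if and only if $2\alpha\ge 2$, it contains nonconstant bounded functions if and only if $2\alpha>2$, and it contains the complete Bernstein functions if and only if $2\alpha\ge 4$. It never contains all the Bernstein functions.

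The characterization is stated in Section~\ref{sec:2}. Sufficiency is proved in Section~\ref{sec:3}, for integer and non-integer degrees of freedom, by combining Zhao's identity with a new matrix inequality. Necessity is proved in Section~\ref{sec:4} by a localization argument. The question about Bernstein functions is addressed in Section~\ref{sec:5}, and the scope of the results is discussed in Section~\ref{sec:6}.

\section{The trace-Wishart distribution and the two families of functions\label{sec:2}}

Let $p\in\N=\{1,2,\ldots\}$, let $2\alpha\in\N\cup(p-1,\infty)$, and let $\Sigma$ be a symmetric positive semidefinite (SPSD) matrix of size $p\times p$. The notation $W\sim\mathrm{Wishart}_p(2\alpha,\Sigma/2)$ means that $W$ is a random SPSD matrix such that $\EE\{e^{-\tr(TW)}\}=|\mathrm{I}_p+T\Sigma|^{-\alpha}$ for every SPSD matrix $T$. Differentiation of this transform gives
\begin{equation}
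\label{eq:3}
\EE(w_{ij})=\alpha\sigma_{ij},\quad \cov(w_{ij},w_{k\ell})=\frac{\alpha}{2}(\sigma_{ik}\sigma_{j\ell}+\sigma_{i\ell}\sigma_{jk}),
\end{equation}
where lowercase letters stand for the entries of $W$ and $\Sigma$. Standard facts about this distribution can be found in \citet{Muirhead}. The following law was studied by \citet{Jensen} and named by \citet{GO}.

\begin{definition}[Trace-Wishart distribution]
\label{def:1}
Let $p=p_1+\cdots+p_d$ with $p_1,\ldots,p_d\in\N$. The law of the vector formed by the traces of the successive diagonal blocks, of sizes $p_1,\ldots,p_d$, of a $\mathrm{Wishart}_p(2\alpha,\Sigma/2)$ matrix is denoted by $\mathrm{TW}_{p_1,\ldots,p_d}(\alpha,\Sigma)$.
\end{definition}

For any SPSD matrix $H$, the variable $\tr(HW)$ is distributed as a nonnegative linear combination of independent gamma variables. It therefore has finite exponential moments of small order, and it is almost surely positive unless its mean is zero.

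For every real $x\in(0,\infty)$, set
\[
s_\alpha(x)=\int_1^x u^{-\alpha}\,\rd u=
\begin{cases}
(x^{1-\alpha}-1)/(1-\alpha) & \mbox{if } \alpha\ne 1,\\
\ln x & \mbox{if } \alpha=1.
\end{cases}
\]
This function maps $(0,\infty)$ increasingly onto an open interval $J_\alpha$, and $\alpha s_\alpha'(x)+xs_\alpha''(x)=0$.

\begin{definition}[Admissible functions and the class $\cS_\alpha$]
\label{def:2}
A function $f:[0,\infty)\to[0,\infty)$ is called admissible if it is continuous, not identically zero, and such that $e^{-\varepsilon x}f(x)$ is bounded for every real $\varepsilon>0$. The class $\cS_\alpha$ consists of the admissible functions $f$ which are positive on $(0,\infty)$ and for which $(\ln f)\circ s_\alpha^{-1}$ is nondecreasing and convex on $J_\alpha$.
\end{definition}

If an admissible function $f$ is positive and differentiable on $(0,\infty)$, then
\begin{equation}
\label{eq:4}
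f\in\cS_\alpha\quad\Longleftrightarrow\quad x\mapsto x^\alpha f'(x)/f(x)\mbox{ is nonnegative and nondecreasing.}
\end{equation}
When $2\alpha\in\N$, this says that $\bb{z}\mapsto\ln f(\|\bb{z}\|^2)$ is subharmonic on $\R^{2\alpha}$. Note also that $\cS_\alpha\subseteq\cS_\beta$ if $\alpha\le\beta$, because $s_\alpha$ is then an increasing convex function of $s_\beta$.

For admissible functions, all the expectations in \eqref{eq:1} are finite. The main result is as follows.

\begin{theorem}
\label{thm:1}
Let $2\alpha\in\N$ and let $\cF$ be a family of admissible functions. The following statements are equivalent.
\begin{enumerate}[(a)]
\item Inequality~\eqref{eq:1} holds for all integers $d>d_1\ge 1$ and $p_1,\ldots,p_d\in\N$, every SPSD matrix $\Sigma$, and all functions $f_1,\ldots,f_d\in\cF$, not necessarily distinct, where $\bb{X}\sim\mathrm{TW}_{p_1,\ldots,p_d}(\alpha,\Sigma)$.
\item Either every member of $\cF$ is nonincreasing, or $\cF\subseteq\cS_\alpha$.
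\end{enumerate}
\end{theorem}

The proof is completed at the end of Section~\ref{sec:4}. Writing $W=\Sigma^{1/2}W_0\Sigma^{1/2}$ with $W_0\sim\mathrm{Wishart}_p(2\alpha,\mathrm{I}_p/2)$, one sees by dominated convergence that both sides of \eqref{eq:1} are continuous in $\Sigma$. Statement~(a) is thus unchanged if $\Sigma$ is required to be positive definite.

\section{Extension of a result of \texorpdfstring{\citet{Zhao}}{Zhao (2026)} concerning inequality~(1)\label{sec:3}}

The sufficiency of the condition $\cF\subseteq\cS_\alpha$ will be deduced from a monotonicity property which involves neither products nor integer degrees of freedom. Throughout this section, $p=q_1+q_2$ with $q_1,q_2\in\N$, and $2\alpha\in\N\cup(p-1,\infty)$. Given an SPSD matrix $\Sigma$ with diagonal blocks $\Sigma_{11},\Sigma_{22}$ of sizes $q_1,q_2$ and upper right block $C$, and given a real $t\in[0,1]$, let $\EE_t$ denote expectation when
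\[
W=\begin{pmatrix}U & W_{12}\\ W_{12}^\top & V\end{pmatrix}\sim\mathrm{Wishart}_p(2\alpha,\Sigma_t/2),\quad
\Sigma_t=\begin{pmatrix}\Sigma_{11} & tC\\ tC^\top & \Sigma_{22}\end{pmatrix}.
\]
The laws of $U$ and $V$ do not depend on $t$, and these two blocks are independent when $t=0$. Fix integers $d>d_1\ge 1$ and SPSD matrices $H_1,\ldots,H_d$ of the appropriate sizes, and put
\begin{equation}
\label{eq:5}
X_i=\tr(H_iU)\ \mbox{ if } i\le d_1,\qquad X_i=\tr(H_iV)\ \mbox{ if } i>d_1.
\end{equation}

\begin{theorem}
\label{thm:2}
Suppose that the variables in \eqref{eq:5} have positive means, and let $Y_i=s_\alpha(X_i)$ for each $i\in\{1,\ldots,d\}$. Let $\Phi:J_\alpha^{d_1}\to[0,\infty)$ and $\Psi:J_\alpha^{d-d_1}\to[0,\infty)$ be convex and nondecreasing in each argument. Then the map
\[
t\mapsto\EE_t\{\Phi(Y_1,\ldots,Y_{d_1})\,\Psi(Y_{d_1+1},\ldots,Y_d)\},
\]
with values in $[0,\infty]$, is nondecreasing on $[0,1]$.
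\end{theorem}

Two lemmas are needed. Let $F$ and $G$ be smooth functions on $[0,\infty)^{d_1}$ and $[0,\infty)^{d-d_1}$. Write $F_i$, $F_{ij}$, $G_k$, $G_{k\ell}$ for their partial derivatives, where $i,j\le d_1<k,\ell$. All these functions are evaluated at the variables in \eqref{eq:5}. Define
\[
\Gamma_F=\alpha\sum_iF_iH_i+\sum_{i,j}F_{ij}H_iUH_j,\qquad
\Gamma_G=\alpha\sum_kG_kH_k+\sum_{k,\ell}G_{k\ell}H_kVH_\ell,
\]
and, with $N_{ik}=W_{12}^\top H_iCH_k$,
\begin{equation}
\label{eq:6}
\cR(F,G)=\tr(\Gamma_FC\,\Gamma_GC^\top)+\sum_{i,j,k,\ell}F_{ij}G_{k\ell}\{\tr(N_{ik})\tr(N_{j\ell})-\tr(N_{ik}N_{j\ell})\}.
\end{equation}
The first lemma is an integrated form of Lemma~3.1 of \citet{Zhao}. His argument is given in the present normalization for completeness.

\begin{lemma}
\label{lem:1}
Suppose that the partial derivatives of orders $1$ and $2$ of $F$ and $G$ are bounded, and let $h(t)=\EE_t(FG)$. Then, for every real $t\in[0,1]$,
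\begin{equation}
\label{eq:7}
h(t)=h(0)+4\int_0^tu^{1-2\alpha}\int_0^uv^{2\alpha-1}\,\EE_v\{\cR(F,G)\}\,\rd v\,\rd u.
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:1}]
First let $F=\exp(-\sum_i\lambda_iX_i)$ and $G=\exp(-\sum_k\lambda_kX_k)$ with $\lambda_1,\ldots,\lambda_d\ge 0$. Put $P=\sum_i\lambda_iH_i$, $Q=\sum_k\lambda_kH_k$, and $T=\mathrm{diag}(P,Q)$, so that $h(t)=|\mathrm{I}_p+T\Sigma_t|^{-\alpha}$. The matrix $S=(\mathrm{I}_p+T\Sigma_t)^{-1}T$ is symmetric. In terms of its blocks, let
\[
a=\tr(C^\top S_{12}),\quad b=\tr\{(C^\top S_{12})^2\},\quad c=\tr(C^\top S_{11}CS_{22}).
\]
One has $S'=-S\Sigma_t'S$. If $\Pi=\mathrm{diag}(\mathrm{I}_{q_1},0)$, one also has $\Pi S-S\Pi=S(\Sigma_t\Pi-\Pi\Sigma_t)S$. When $T$ is invertible, this follows from $S^{-1}=T^{-1}+\Sigma_t$ and $\Pi T=T\Pi$, and it holds in general by continuity. The upper right blocks of these two identities are
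\[
S_{12}'=-S_{11}CS_{22}-S_{12}C^\top S_{12},\qquad S_{12}=-t(S_{11}CS_{22}-S_{12}C^\top S_{12}),
\]
whence $a'=-(c+b)$ and $a=-t(c-b)$. Since $h'/h=-2\alpha a$, it follows that, for $t\in(0,1]$,
\begin{equation}
\label{eq:8}
h''+(2\alpha-1)h'/t=4h\{\alpha^2c+\alpha^2a^2+\alpha(1-\alpha)b\}.
\end{equation}

Now let $\widetilde{\EE}$ denote expectation after the law of $W$ has been weighted by $FG/h$. By comparison of Laplace transforms, $W$ remains Wishart, with $\Sigma_t$ replaced by $\Sigma_t(\mathrm{I}_p+T\Sigma_t)^{-1}$. Hence $D=TWT\sim\mathrm{Wishart}_p(2\alpha,(T-S)/2)$ under $\widetilde{\EE}$. Moreover,
\[
\cR(F,G)/(FG)=\tr\{(D_{11}-\alpha P)C(D_{22}-\alpha Q)C^\top\}+\{\tr(C^\top D_{12})\}^2-\tr\{(C^\top D_{12})^2\}.
\]
With $c_0=\tr\{(P-S_{11})C(Q-S_{22})C^\top\}$, formula~\eqref{eq:3} gives
\begin{align*}
\widetilde{\EE}\big[\tr\{(D_{11}-\alpha P)C(D_{22}-\alpha Q)C^\top\}\big]&=\alpha^2c+\alpha(a^2+b)/2,\\
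\widetilde{\EE}\big[\{\tr(C^\top D_{12})\}^2\big]&=\alpha^2a^2+\alpha(c_0+b)/2,\\
\widetilde{\EE}\big[\tr\{(C^\top D_{12})^2\}\big]&=\alpha^2b+\alpha(c_0+a^2)/2.
\end{align*}
The right-hand side of \eqref{eq:8} is therefore $4\EE_t\{\cR(F,G)\}$. The left-hand side is $t^{1-2\alpha}(t^{2\alpha-1}h')'$, and $h'(t)=O(t)$ as $t\to 0$. Two integrations yield \eqref{eq:7}.

By bilinearity, \eqref{eq:7} holds when $F$ and $G$ are polynomials in the variables $y_i=e^{-x_i}$. A smooth function with compact support in the closed orthant is a smooth function of these variables on the closed unit cube. There it is a uniform limit of polynomials, together with its derivatives of orders $1$ and $2$. Because $\partial/\partial x_i=-y_i\,\partial/\partial y_i$, the derivatives in the original variables converge uniformly as well. The coefficients of the derivatives in \eqref{eq:6} are bounded by a multiple of $\{1+\tr(W)\}^2$, whose expectation is bounded on $[0,1]$. Thus \eqref{eq:7} holds for compactly supported $F$ and $G$.

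In the general case, replace $F(\bb{x})$ by $F(\bb{x})\chi(\bb{x}/n)$, where $\chi$ is smooth, compactly supported, and equal to $1$ near the origin, and do likewise for $G$. As $F$ and $G$ grow at most linearly, the derivatives of orders $1$ and $2$ of the new functions are bounded uniformly in $n\in\N$. One concludes by dominated convergence.
\end{proof}

The second lemma is purely algebraic. For symmetric matrices $P$ and $Q$ of sizes $q_1$ and $q_2$, write
\begin{gather*}
\Lambda_+(P,U)=PUP,\qquad \Lambda_-(P,U)=\tr(PU)P-PUP,\\
\kappa(P,Q)=\{\tr(W_{12}^\top PCQ)\}^2-\tr\{(W_{12}^\top PCQ)^2\},
\end{gather*}
and define $\Lambda_\pm(Q,V)$ in the same way.

\begin{lemma}
\label{lem:2}
Let $W$ be an SPSD matrix partitioned as above, let $C$ be any matrix of size $q_1\times q_2$, and let $\epsilon_1,\epsilon_2\in\{+,-\}$. Assume that $P$ is SPSD if $\epsilon_1=-$, and that $Q$ is SPSD if $\epsilon_2=-$. Then $\Lambda_{\epsilon_1}(P,U)$ and $\Lambda_{\epsilon_2}(Q,V)$ are SPSD, and
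\begin{equation}
\label{eq:9}
\tr\{\Lambda_{\epsilon_1}(P,U)\,C\,\Lambda_{\epsilon_2}(Q,V)\,C^\top\}+\epsilon_1\epsilon_2\,\kappa(P,Q)\ge 0.
\end{equation}
\end{lemma}

The case $(+,+)$ is the positivity criterion of \citet{Zhao}. That criterion would suffice for Theorem~\ref{thm:2} if all the matrices $H_i$ had rank one, because $\kappa(P,Q)$ vanishes when $P$ or $Q$ has rank one. For traces of larger blocks, the concavity of $s_\alpha$ produces terms of the opposite sign, and these are controlled by the other three cases.

\begin{proof}[\bf Proof of Lemma~\ref{lem:2}]
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm, for vectors and matrices alike. Write $U=L_1^\top L_1$, $V=L_2^\top L_2$, and $W_{12}=L_1^\top L_2$, where $L_1$ and $L_2$ have $p$ rows. If $M=L_1PCQL_2^\top$, then $\kappa(P,Q)=\{\tr(M)\}^2-\tr(M^2)$, so that
\begin{equation}
\label{eq:10}
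\|M\|^2+\kappa(P,Q)=\{\tr(M)\}^2+\sum_{k<\ell}(m_{k\ell}-m_{\ell k})^2.
\end{equation}
The matrix $\Lambda_+(P,U)$ is clearly SPSD. If $P$ is SPSD and $A=L_1P^{1/2}$, then
\[
\Lambda_-(P,U)=P^{1/2}(\|A\|^2\,\mathrm{I}-A^\top A)P^{1/2}
\]
is SPSD too. The same applies to $Q$. Denote the left-hand side of \eqref{eq:9} by $\Delta$.

In the case $(+,+)$, one has $\Delta=\|M\|^2+\kappa(P,Q)$, which is nonnegative by \eqref{eq:10}.

In the case $(-,+)$, let $B=L_2QC^\top P^{1/2}$, so that $M=AB^\top$ and
\[
\Delta=\|A\|^2\|B\|^2-\{\|M\|^2+\kappa(P,Q)\}.
\]
Upon multiplying $L_1$ and $L_2$ on the left by the same orthogonal matrix, one may assume that the rows $\bb{r}_1,\ldots,\bb{r}_p$ of $A$ are mutually orthogonal. For $k<\ell$, let $A^{k\ell}$ be the matrix whose $\ell$th row is $\bb{r}_k$, whose $k$th row is $-\bb{r}_\ell$, and whose other rows vanish. The matrices $A$ and $A^{k\ell}$, $k<\ell$, are then mutually orthogonal, and none of them has norm larger than $\|A\|$. Given that $\tr(M)=\langle A,B\rangle$ and $m_{k\ell}-m_{\ell k}=\langle A^{k\ell},B\rangle$, Bessel's inequality shows that \eqref{eq:10} is at most $\|A\|^2\|B\|^2$. Hence $\Delta\ge 0$. The case $(+,-)$ follows by exchanging the two blocks.

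In the case $(-,-)$, let $B=L_2Q^{1/2}$ and $D=P^{1/2}CQ^{1/2}$. Then $M=ADB^\top$ and
\[
\Delta=\tr\{(\|A\|^2\,\mathrm{I}-A^\top A)D(\|B\|^2\,\mathrm{I}-B^\top B)D^\top\}+\{\tr(M)\}^2-\tr(M^2).
\]
This expression is unchanged if $D$ is made square by appending zero rows or columns, with matching zero columns appended to $A$ or $B$. It is also unchanged if $(A,B,D)$ is replaced by $(AO_1,BO_2,O_1^\top DO_2)$ with $O_1,O_2$ orthogonal. By the singular value decomposition, one may thus take $D=\mathrm{diag}(c_1,\ldots,c_n)$ with $c_1,\ldots,c_n\ge 0$. If $\bb{a}_i$ and $\bb{b}_i$ denote the columns of $A$ and $B$, then $M=\sum_ic_i\bb{a}_i\bb{b}_i^\top$ and
\[
\Delta=\sum_ic_i^2\Big(\sum_{j\ne i}\|\bb{a}_j\|^2\Big)\Big(\sum_{j\ne i}\|\bb{b}_j\|^2\Big)+\sum_{i\ne j}c_ic_j\gamma_{ij},
\]
where
\[
\gamma_{ij}=\langle\bb{a}_i,\bb{b}_i\rangle\langle\bb{a}_j,\bb{b}_j\rangle+\langle\bb{a}_i,\bb{a}_j\rangle\langle\bb{b}_i,\bb{b}_j\rangle-\langle\bb{a}_i,\bb{b}_j\rangle\langle\bb{a}_j,\bb{b}_i\rangle.
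\]
Observe that $(\gamma_{ij})$ is the Gram matrix of the pairs $\big(\langle\bb{a}_i,\bb{b}_i\rangle,(\bb{a}_i\bb{b}_i^\top-\bb{b}_i\bb{a}_i^\top)/\sqrt{2}\big)$, whose norms are $\omega_i=\|\bb{a}_i\|\|\bb{b}_i\|$. Therefore $\gamma_{ij}\ge-\omega_i\omega_j$, and
\[
\Delta\ge\sum_{i\ne j}(c_i^2\omega_j^2-c_ic_j\omega_i\omega_j)=\sum_{i<j}(c_i\omega_j-c_j\omega_i)^2\ge 0.
\]
This completes the argument.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:2}]
Being convex, nonnegative, and nondecreasing on an open convex set, $\Phi$ is the supremum of a sequence $\ell_1=0,\ell_2,\ldots$ of affine functions with nonnegative slopes. By monotone convergence, it is enough to consider $\Phi=\max(\ell_1,\ldots,\ell_n)$, and likewise for $\Psi$. For any real $\varepsilon\in(0,1]$, set
\[
\widetilde{\Phi}=\varepsilon\ln\big(e^{\ell_1/\varepsilon}+\cdots+e^{\ell_n/\varepsilon}\big),\qquad
F(\bb{x})=\widetilde{\Phi}\{s_\alpha(x_1+\varepsilon),\ldots,s_\alpha(x_{d_1}+\varepsilon)\},
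\]
and construct $G$ from $\Psi$ in the same manner. The function $\widetilde{\Phi}$ is smooth, convex, and nondecreasing on $\R^{d_1}$, and $0\le\widetilde{\Phi}-\Phi\le\varepsilon\ln n$. As $s_\alpha(x+\varepsilon)\le x$, the functions $F$ and $G$ are nonnegative and bounded by affine functions which do not depend on $\varepsilon$. By dominated convergence as $\varepsilon\to 0$, it suffices to prove that $\EE_t(FG)$ is nondecreasing for fixed $\varepsilon$. Lemma~\ref{lem:1} applies to $F$ and $G$, so only the inequality $\cR(F,G)\ge 0$ remains to be shown.

Fix $W$, and put $\theta_i=\alpha(X_i+\varepsilon)^{-\alpha-1}\partial_i\widetilde{\Phi}\ge 0$. The chain rule gives
\[
\alpha F_i=\theta_i(X_i+\varepsilon),\qquad
F_{ij}=(X_i+\varepsilon)^{-\alpha}(X_j+\varepsilon)^{-\alpha}\,\partial_i\partial_j\widetilde{\Phi}-\theta_i\mathbf{1}(i=j).
\]
The first term in $F_{ij}$ defines an SPSD matrix, and can thus be written as $\sum_m\lambda_{mi}\lambda_{mj}$. Let $P_m^+=\sum_i\lambda_{mi}H_i$ and $P_m^-=\sqrt{\theta_m}\,H_m$ for each $m\in\{1,\ldots,d_1\}$. Recalling that $X_i=\tr(H_iU)$, one finds
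\[
\Gamma_F=\varepsilon\sum_i\theta_iH_i+\sum_m\Lambda_+(P_m^+,U)+\sum_m\Lambda_-(P_m^-,U).
\]
The matrix $\Gamma_G$ has a similar decomposition, with matrices $Q_{m'}^\pm$, and the last sum in \eqref{eq:6} equals
\[
\sum_{\epsilon_1,\epsilon_2}\sum_{m,m'}\epsilon_1\epsilon_2\,\kappa(P_m^{\epsilon_1},Q_{m'}^{\epsilon_2}).
\]
Now expand $\tr(\Gamma_FC\,\Gamma_GC^\top)$. The terms which involve the first summand of $\Gamma_F$ or of $\Gamma_G$ are traces of products of two SPSD matrices, so they are nonnegative. Each remaining term combines with the corresponding term of the last display into an expression of the form \eqref{eq:9}. Lemma~\ref{lem:2} then implies that $\cR(F,G)\ge 0$.
\end{proof}

\begin{corollary}
\label{cor:1}
Let $\bb{X}\sim\mathrm{TW}_{p_1,\ldots,p_d}(\alpha,\Sigma)$, where $2\alpha\in\N\cup(p-1,\infty)$, $p=p_1+\cdots+p_d$, and $\Sigma$ is SPSD. Then inequality~\eqref{eq:1} holds for all $f_1,\ldots,f_d\in\cS_\alpha$ and every integer $d_1\in\{1,\ldots,d-1\}$.
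\end{corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:1}]
A component with mean zero contributes the same constant factor to both sides of \eqref{eq:1}, and may be discarded. Let $q_1=p_1+\cdots+p_{d_1}$, and let $H_i$ be the coordinate projection onto the $i$th block. The function $\Phi(\bb{y})=\exp[\sum_{i\le d_1}\ln f_i\{s_\alpha^{-1}(y_i)\}]$ is convex and nondecreasing, and so is its analog $\Psi$ for the other indices. It remains to compare $t=1$ with $t=0$ in Theorem~\ref{thm:2}.
\end{proof}

\section{A converse result and the proof of the characterization\label{sec:4}}

The next result shows that membership in $\cS_\alpha$ is already forced by four blocks of size one. The idea is that high powers of a function $g$ pin down two of the variables. Inequality~\eqref{eq:1} then turns into a mean value inequality for the function applied to the other two.

\begin{theorem}
\label{thm:3}
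Let $2\alpha\in\N\cup(3,\infty)$, and let $f$ and $g$ be admissible functions with $g(x)>g(0)$ for some real $x>0$. Suppose that, for every integer $n\in\N$ and every SPSD matrix $\Sigma$ of size $4\times 4$, the vector $\bb{X}\sim\mathrm{TW}_{1,1,1,1}(\alpha,\Sigma)$ satisfies
\begin{equation}
\label{eq:11}
\EE\{g(X_1)^nf(X_2)f(X_3)g(X_4)^n\}\ge\EE\{g(X_1)^nf(X_2)f(X_3)\}\,\EE\{g(X_4)^n\}.
\end{equation}
Then $f\in\cS_\alpha$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:3}]
For every small enough real $\lambda>0$, the maximizers of $k_\lambda(x)=g(x)e^{-\lambda x}$ on $[0,\infty)$ form a nonempty compact subset $K_\lambda$ of $(0,\infty)$. If $\lambda<\lambda'$, $x\in K_\lambda$, and $x'\in K_{\lambda'}$, then $k_\lambda(x)k_{\lambda'}(x')\ge k_\lambda(x')k_{\lambda'}(x)$, which gives $x\ge x'$. The open intervals $(\min K_\lambda,\max K_\lambda)$ are thus disjoint, and all but countably many of them are empty. Fix $\lambda>0$ such that $k=k_\lambda$ has a unique maximizer $x_\star>0$.

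Let $W\sim\mathrm{Wishart}_2(2\alpha,\mathrm{I}_2/2)$. The variables $w_{11}$, $w_{22}$, and $\tau=w_{12}/\sqrt{w_{11}w_{22}}\in[-1,1]$ are independent. This is seen from the Wishart density if $2\alpha>1$, and from the independence of the signs and moduli of two independent centered Gaussian variables if $2\alpha=1$. In view of \eqref{eq:3}, one has $\EE(\tau^2)=1/(2\alpha)$. Given reals $r,t\ge 0$, put
\[
\bb{v}_1=(1,0)^\top,\quad \bb{v}_2=(r,t)^\top/\sqrt{x_\star},\quad \bb{v}_3=(r,-t)^\top/\sqrt{x_\star},\quad \bb{v}_4=(0,1)^\top,
\]
and $X_i=\bb{v}_i^\top W\bb{v}_i/(n\lambda)$. Then $\bb{X}\sim\mathrm{TW}_{1,1,1,1}(\alpha,\Sigma)$ with $\sigma_{ij}=\bb{v}_i^\top\bb{v}_j/(n\lambda)$. The variables $X_1$ and $X_4$ are independent, with a common law $\rho_n$ whose density is proportional to $x^{\alpha-1}e^{-n\lambda x}$. The conditional expectation of $f(X_2)f(X_3)$ given $X_1=x$ and $X_4=y$ is
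\[
m(x,y)=\EE\left\{f\left(\frac{r^2x+t^2y+2rt\tau\sqrt{xy}}{x_\star}\right)f\left(\frac{r^2x+t^2y-2rt\tau\sqrt{xy}}{x_\star}\right)\right\}.
\]
This function is continuous, it does not depend on $n$, and it is bounded by a multiple of $e^{\lambda(x+y)/4}$. Let $\pi_n$ be the law whose density is proportional to $x^{\alpha-1}k(x)^n$. Dividing \eqref{eq:11} by $[\EE\{g(X_1)^n\}]^2$, one gets
\begin{equation}
\label{eq:12}
\iint m(x,y)\,\pi_n(\rd x)\pi_n(\rd y)\ge\iint m(x,y)\,\pi_n(\rd x)\rho_n(\rd y).
\end{equation}

As $n\to\infty$, $\rho_n$ converges weakly to the point mass at $0$, and $\int e^{\lambda x/2}\rho_n(\rd x)\le 2^\alpha$. Next, let $O$ be a bounded open neighborhood of $x_\star$, and choose reals $k_1,k_2$ with $\sup_{x\notin O}k(x)<k_1<k_2<k(x_\star)$. Then
\[
\int_{O^c}e^{\lambda x/2}\pi_n(\rd x)\le\frac{k_1^{n-1}\int_0^\infty x^{\alpha-1}g(x)e^{-\lambda x/2}\,\rd x}{k_2^n\int_{\{k>k_2\}}x^{\alpha-1}\,\rd x}\longrightarrow 0.
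\]
Hence $\pi_n$ converges weakly to the point mass at $x_\star$, and $\int e^{\lambda x/2}\pi_n(\rd x)$ is bounded. The integrals of $m^2$ with respect to the two product measures in \eqref{eq:12} are therefore bounded, and one can pass to the limit. The outcome is $m(x_\star,x_\star)\ge m(x_\star,0)$, i.e., for all reals $r,t\ge 0$,
\begin{equation}
\label{eq:13}
\EE\{f(r^2+t^2+2rt\tau)f(r^2+t^2-2rt\tau)\}\ge f(r^2)^2.
\end{equation}

Suppose that a function $\varphi$ is twice continuously differentiable near a point $x_0=r^2>0$, and that $f\le e^\varphi$ near $x_0$, with equality at $x_0$. As $t\to 0$, one has, uniformly in $\tau$,
\[
\varphi(x_0+t^2+2rt\tau)+\varphi(x_0+t^2-2rt\tau)-2\varphi(x_0)=2t^2\{\varphi'(x_0)+2x_0\tau^2\varphi''(x_0)\}+o(t^2).
\]
By \eqref{eq:13}, the exponential of this quantity has expectation at least $1$. Consequently,
\begin{equation}
\label{eq:14}
\alpha\varphi'(x_0)+x_0\varphi''(x_0)\ge 0.
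\end{equation}

Now fix reals $0<x_1<x_2$ and an affine function $\ell$ such that $f\le\exp(\ell\circ s_\alpha)$ at $x_1$ and $x_2$. For any real $\delta>0$, the function
\[
\varphi_\delta=\ell\circ s_\alpha+\delta\{s_\alpha-s_\alpha(x_1)\}\{s_\alpha(x_2)-s_\alpha\}
\]
satisfies $\alpha\varphi_\delta'(x)+x\varphi_\delta''(x)=-2\delta x^{1-2\alpha}<0$. If the maximum of $fe^{-\varphi_\delta}$ on $[x_1,x_2]$ exceeded $1$, it would be attained at an interior point, where $\varphi_\delta$ plus a suitable constant would violate \eqref{eq:14}. Letting $\delta\to 0$, one concludes that $f\le\exp(\ell\circ s_\alpha)$ on all of $[x_1,x_2]$.

If $f$ vanished at one endpoint of such an interval, the value of $\ell\circ s_\alpha$ there could be sent to $-\infty$, and $f$ would vanish on $(x_1,x_2)$. A single zero in $(0,\infty)$ would thus make $f$ identically zero, which is excluded. Hence $f$ is positive on $(0,\infty)$, and the preceding paragraph shows that $(\ln f)\circ s_\alpha^{-1}$ is convex.

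Finally, \eqref{eq:13} with $r=0$ gives $f(x)\ge f(0)$ for every $x\ge 0$. If one had $f(x_1)>f(x_2)$ for some $0<x_1<x_2$, convexity would imply that $f\ge f(x_1)$ on $(0,x_1)$, and hence that $f(0)>f(x_2)$. This contradiction shows that $f$ is nondecreasing, so that $f\in\cS_\alpha$.
\end{proof}

With $g(x)=x$, Theorem~\ref{thm:3} shows that Corollary~\ref{cor:1} is also sharp for every real $2\alpha>3$: no admissible function can be added to $\cS_\alpha$ without losing \eqref{eq:1} in dimension $d=4$. All the ingredients of the main result are now in place.

\begin{proof}[\bf Proof of Theorem~\ref{thm:1}]
Assume (b). If $\cF\subseteq\cS_\alpha$, then (a) follows from Corollary~\ref{cor:1}. Suppose instead that $f_1,\ldots,f_d$ are nonincreasing. Because $2\alpha\in\N$, the traces are positive semidefinite quadratic forms in a single centered Gaussian vector. For any reals $u_1,\ldots,u_d>0$, the events $\cap_{i\le d_1}\{f_i(X_i)\ge u_i\}$ and $\cap_{i>d_1}\{f_i(X_i)\ge u_i\}$ then correspond to closed convex sets which are symmetric about the origin. By the theorem of \citet{Royen}, the centered Gaussian measure of the intersection of two such sets is at least the product of their measures. Integration with respect to $u_1,\ldots,u_d$ gives \eqref{eq:1}.

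Conversely, assume (a), and suppose that some $g_0\in\cF$ fails to be nonincreasing. There is then a real $c\ge 0$ such that the admissible function $g=g_0(c+\cdot)$ exceeds $g(0)$ somewhere. By Theorem~\ref{thm:3}, it suffices to verify \eqref{eq:11} for each $f\in\cF$.

Let $\bb{X}\sim\mathrm{TW}_{1,1,1,1}(\alpha,\Sigma)$ and $m,n\in\N$. Independently of $\bb{X}$, take independent gamma variables $\xi_1,\ldots,\xi_{2n}$ with shape $m\alpha$ and scale $c/(m\alpha)$, all equal to zero if $c=0$. The vector
\[
(X_1+\xi_1,\ldots,X_1+\xi_n,\ X_2,\ X_3,\ X_4+\xi_{n+1},\ldots,X_4+\xi_{2n})
\]
is trace-Wishart with parameter $\alpha$. Its scale matrix is obtained from $\Sigma$ by taking $n$ copies of the first and of the last coordinate, and by adjoining to each copy $m$ new coordinates with diagonal entries $c/(m\alpha)$ and zero off-diagonal entries. Apply (a) with $d_1=n+2$, using $f$ for $X_2$ and $X_3$, and $g_0$ for the other components. After integration over $\xi_1,\ldots,\xi_{2n}$, this is \eqref{eq:11} with $g$ replaced by $g_m(x)=\EE\{g_0(x+\xi_1)\}$.

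As $m\to\infty$, $\xi_1$ tends to $c$ in probability, and $\EE(e^{\varepsilon\xi_1})$ stays bounded for every small real $\varepsilon>0$. It follows that $g_m\to g$ pointwise, and that $e^{-\varepsilon x}g_m(x)$ is bounded uniformly in $m$ and $x$. Inequality~\eqref{eq:11} thus holds by dominated convergence.
\end{proof}

\section{Application to a question of \texorpdfstring{\citet{GO}}{Genest and Ouimet (2023)} concerning Bernstein functions\label{sec:5}}

A Bernstein function is a continuous map $f:[0,\infty)\to[0,\infty)$ whose derivative on $(0,\infty)$ is completely monotone. It is called complete if
\begin{equation}
\label{eq:15}
f(x)=a+bx+\int_{(0,\infty)}\frac{x}{x+u}\,\nu(\rd u)
\end{equation}
for some reals $a,b\ge 0$ and some measure $\nu$ which integrates $1/(1+u)$; see Chapter~6 of \citet{SSV}. The maps $x/(1+x)$, $\ln(1+x)$, and $x^q$ with $q\in[0,1]$ are complete Bernstein functions, whereas the Bernstein function $1-e^{-x}$ is not complete.

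Theorem~2 of \citet{GO} gives \eqref{eq:1} for two Bernstein functions without linear term, provided that the Laplace transform of $(X_1,X_2)$ dominates the product of the marginal transforms. Every trace-Wishart pair has this property. The following result describes what remains true in higher dimension.

\begin{corollary}
\label{cor:2}
Let $\bb{X}\sim\mathrm{TW}_{p_1,\ldots,p_d}(\alpha,\Sigma)$, where $2\alpha\in\N\cup(p-1,\infty)$ and $p=p_1+\cdots+p_d$.
\begin{enumerate}[(a)]
\item If $2\alpha\ge 4$, then \eqref{eq:1} holds for all complete Bernstein functions $f_1,\ldots,f_d$, every integer $d_1\in\{1,\ldots,d-1\}$, and every SPSD matrix $\Sigma$.
\end{enumerate}
In the remaining statements, $d=3$, $d_1=2$, $p_1=p_2=p_3=1$, and $f_1=f_2=f_3=f$.
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item If $2\alpha<4$ and $f(x)=x/(1+x)$, then \eqref{eq:1} fails for some positive definite matrix $\Sigma$.
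\item If $f(x)=1-e^{-x}$, then for every $\alpha$, \eqref{eq:1} fails for some positive definite matrix $\Sigma$.
\item If $2\alpha=1$ and $f(x)=1-e^{-x}$, then even \eqref{eq:2} fails for some positive definite matrix $\Sigma$.
\end{enumerate}
\end{corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:2}]
If $f$ is given by \eqref{eq:15} and is not identically zero, then the map $y\mapsto f(1/y)=a+b/y+\int(1+uy)^{-1}\nu(\rd u)$ is positive and nonincreasing. It is also log-convex, as this property is preserved by sums and integrals. Given that $s_2(x)=1-1/x$, one has $f\in\cS_2\subseteq\cS_\alpha$ whenever $\alpha\ge 2$. Claim~(a) is then a consequence of Corollary~\ref{cor:1}.

For the other claims, it is enough by continuity to find an SPSD matrix for which the reverse inequality is strict. In (b) and (c), one has $f(x)=\int(1-e^{-sx})\mu(\rd s)$, where $\mu$ is the standard exponential law and the point mass at $1$, respectively. Let $W\sim\mathrm{Wishart}_2(2\alpha,\mathrm{I}_2/2)$ and $X_i=\bb{v}_i^\top W\bb{v}_i$, with $\bb{v}_1=(r,1)^\top$, $\bb{v}_2=(r,-1)^\top$, and $\bb{v}_3=(0,1)^\top$. For all reals $s,t,z\ge 0$,
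\[
\EE\big(e^{-sX_1-tX_2-zX_3}\big)=\big[1+(s+t)(r^2+1)+4str^2+z\{1+(s+t)r^2\}\big]^{-\alpha}.
\]
Differentiation at $z=0$ gives $\cov(X_3,e^{-sX_1-tX_2})=-\alpha\psi_r(s,t)$, where
\[
\psi_r(s,t)=\frac{s+t+4str^2}{\{1+(s+t)(r^2+1)+4str^2\}^{\alpha+1}}.
\]
Therefore,
\begin{equation}
\label{eq:16}
\cov\{X_3,f(X_1)f(X_2)\}=2\alpha\int\psi_r(s,0)\,\mu(\rd s)-\alpha\iint\psi_r(s,t)\,\mu(\rd s)\mu(\rd t).
\end{equation}
In both cases, there is a real $\beta\in(\alpha,\alpha+1]$ such that $\int s^{1-\beta}\mu(\rd s)<\infty$; in (b), this is where the condition $\alpha<2$ is used. As $\psi_r(s,0)\le s(sr^2)^{-\beta}$, the first integral in \eqref{eq:16} is $O(r^{-2\beta})$ as $r\to\infty$. In contrast, $r^{2\alpha}\psi_r(s,t)\to 4st(s+t+4st)^{-\alpha-1}$. By Fatou's lemma, the double integral is thus at least a positive multiple of $r^{-2\alpha}$ for large $r$, and the covariance is then negative. Because $f(\varepsilon x)/\varepsilon$ is bounded by $x$ and tends to $x$ as $\varepsilon\to 0$, the vector $(X_1,X_2,\varepsilon X_3)$ violates \eqref{eq:1} for small $\varepsilon>0$.

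Turning to (d), let $\Sigma$ have diagonal entries $\lambda>0$ and off-diagonal entries $-\lambda/2$. Upon expansion of the products, the left-hand side of \eqref{eq:2} minus its right-hand side is found to be
\[
3(1+2\lambda+3\lambda^2/4)^{-1/2}-(1+3\lambda/2)^{-1}-3(1+\lambda)^{-1}+(1+\lambda)^{-3/2}.
\]
When multiplied by $\lambda$, this quantity tends to $2\sqrt{3}-11/3<0$ as $\lambda\to\infty$.
\end{proof}

By Hadamard's inequality, the Laplace transform of the vector in Corollary~\ref{cor:2}~(d) dominates the product of its three marginal transforms. The literal three-dimensional analog of Theorem~2 of \citet{GO} is therefore false, even for squared Gaussian variables. This example is a smooth counterpart of the failure of \eqref{eq:2} for Gaussian two-sided tail probabilities, for which see \citet{Sidak}.

Theorem~\ref{thm:1} also decides two related dependence properties. The first one complements Corollary~1~(b) of \citet{GO}, where the exponent $r$ lies in $[0,1]$. For $r=-1$, it is a two-block version of the Laplace transform bound on which the proof of \citet{OG} rests.

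\begin{corollary}
\label{cor:3}
\begin{enumerate}[(a)]
\item Let $r<0$, and let $f_1=\cdots=f_d$ be the map $x\mapsto\exp(-x^r)$, with value $0$ at the origin. If $r\ge 1-\alpha$, then \eqref{eq:1} holds for every trace-Wishart vector with parameter $\alpha$. If $2\alpha\in\N$ and $r<1-\alpha$, then it fails for some such vector.
\item For every $2\alpha\in\N$, there exist a trace-Wishart vector $\bb{X}$ with parameter $\alpha$ and an integer $d_1$ such that
\[
\Pr(X_1>1,\ldots,X_d>1)<\Pr(X_1>1,\ldots,X_{d_1}>1)\Pr(X_{d_1+1}>1,\ldots,X_d>1).
\]
\end{enumerate}
\end{corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:3}]
The function $f$ in (a) is increasing, and $x^\alpha f'(x)/f(x)=|r|x^{\alpha+r-1}$. The claim follows from \eqref{eq:4}, Corollary~\ref{cor:1}, and Theorem~\ref{thm:1}.

Suppose that (b) is false. Adjoining an independent coordinate to each block, one obtains statement~(a) of Theorem~\ref{thm:1} for the single function $f(x)=\Pr(x+\xi>1)$, where $\xi$ is gamma with shape $\alpha$ and scale $1$. This function is admissible, increasing on $[0,1]$, and constant on $[1,\infty)$. It is thus neither nonincreasing nor in $\cS_\alpha$, which is a contradiction.
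\end{proof}

\section{Closing comments\label{sec:6}}

Traces of blocks of arbitrary size play a real part in Theorem~\ref{thm:1}. They supply the shift $c$ in its proof, and the dichotomy is false without them. Indeed, take $2\alpha=1$, blocks of size one, and $f(x)=2+\cos\sqrt{x}$. Each of the two products in \eqref{eq:1} is then a positive combination of cosines of linear forms in a centered Gaussian vector. Any two such cosines have a nonnegative covariance, so \eqref{eq:1} holds although $f$ is not monotone. On the other hand, one can take $c=0$ as soon as some member of $\cF$ exceeds its value at the origin. For such families, the condition $\cF\subseteq\cS_\alpha$ is already necessary for blocks of size one. In particular, no nonconstant nondecreasing admissible function of polynomial growth satisfies \eqref{eq:1} for the squares of all centered Gaussian vectors.

Theorem~\ref{thm:2} reaches beyond traces. The largest eigenvalue of a diagonal block $W_{ii}$ is an increasing limit of finite maxima of variables $\bb{v}^\top W_{ii}\bb{v}$, and maxima commute with $s_\alpha$. By monotone convergence, Corollary~\ref{cor:1} thus remains valid if any of the traces is replaced by the largest eigenvalue of its block.

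Two limitations should be noted. First, the full equivalence in Theorem~\ref{thm:1} is proved for integer degrees of freedom only. For other values, the condition $2\alpha>p-1$ bounds the dimension, and what is established here is the sufficiency in Corollary~\ref{cor:1} and, for $2\alpha>3$, the maximality of $\cS_\alpha$. Second, the functions that satisfy the weaker inequality~\eqref{eq:2} are not characterized. Corollary~\ref{cor:1} implies \eqref{eq:2} for $\cS_\alpha$, but the GPI itself shows that \eqref{eq:2} can hold for functions outside this class.

\end{document}
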